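# Exact Variance-Dependent Regret in Reinforcement Learning: Best of All Worlds in Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Problem-dependent regret bounds for tabular Markov decision processes (MDPs) have a main term $f(M)\sqrt K$, where $f$ is an environment norm and $K$ is the number of episodes. Existing norms are known to be tight only for the worst MDP in a class. We determine the best possible one. To each MDP $M$ we attach the value $\mathcal C(M)$ of a Gaussian game with known transitions, built from the optimal actions of $M$ and the variances of its Bellman residuals. We prove that the local minimax regret at $M$ is $(\mathcal C(M)+o(1))\sqrt K$, and that *one algorithm attains it at every MDP, including the constant*. Consequently, a continuous coefficient $f$ is achievable if and only if $f\ge\mathcal C$. We also give an efficient algorithm whose variance-dependent main term has no logarithmic factor.

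## 1 Introduction

An agent plays $K$ episodes in an unknown MDP with $S$ states, $A$ actions and horizon $H$. Its worst-case regret is of order $\sqrt{H^3SAK}$, but many MDPs are much easier. A line of work therefore replaces the worst-case coefficient with an *environment norm* that measures the hardness of the instance (Maillard et al., 2014; Zanette & Brunskill, 2019). Zhou, Zhang & Du (2023) obtained the main term $\widetilde O(\sqrt{\mathsf{Var}^\star HSAK})$, where $\mathsf{Var}^\star$ is the largest variance of the return of a policy.

Their lower bound supplies one hard MDP for each level of variance. It does not say how hard a given MDP is. This leaves three questions. Is there a best environment norm, or must gains on some MDPs be paid for on others? Is variance the only feature of the noise that matters? Can an algorithm attain the best norm without prior knowledge? We show that a best norm exists, that it depends on the noise only through variances, and that one algorithm attains it.

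### 1.1 Contributions

- We define a coefficient $\mathcal C(M)$ for every MDP. We prove that no algorithm, even one told $M$ in advance, can beat $\mathcal C(M)\sqrt K$ throughout a neighborhood of $M$ (Theorem 8).
- We give an algorithm, `GaussPlay`, that matches this bound at all MDPs simultaneously (Theorem 2). It attains every achievable continuous environment norm. It also attains the exact minimax constant of every variance-bounded class, and we show that these constants exist.
- We give an efficient algorithm, `TsallisPlay`, with main term at most $\sqrt{8\,\mathsf{Var}^\star HSAK}$. Only the variances met by near-optimal policies enter its sharper bound (Theorem 6).

The results concern expected regret in time-inhomogeneous MDPs. We have no closed form for $\mathcal C$ in general, and we do not claim that `GaussPlay` is computationally efficient. Our upper bounds hold for every $K$, but their lower-order terms are large. The lower bound is asymptotic.

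### 1.2 Technical Overview

Given an accurate value estimate $\widehat V$, replace each reward by the residual $r+\widehat V(s')-\widehat V(s)$. This is potential-based shaping (Ng et al., 1999), and it leaves regret unchanged. On near-optimal actions the residual has mean roughly $K^{-1/2}$. Errors in the transition model are then multiplied by tiny rewards, so the transitions can be treated as known.

Three obstacles separate this observation from an exact theorem.

First, values cannot be learned accurately at rarely visited states. We use a warm-up that controls the *second* moment of the error under every surviving policy, which makes those states negligible.

Second, an optimal Gaussian strategy may adapt arbitrarily quickly and depend discontinuously on its data, so a central limit theorem does not apply to it. We show that a learner who first stores a small reserve of observations can imitate any strategy with few rounds and smoothed feedback.

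Third, the unknown means in the game are unbounded. We show that their range can be halved repeatedly at a summable cost. This makes the value of the game continuous and our conclusions uniform over MDPs.

### 1.3 Paper Overview

Section 3 fixes the model and Section 4 defines the variance quantities. Sections 5 and 6 present the two algorithms, and Section 7 gives the lower bound. The appendices contain the proofs.

## 2 Related Works

**Minimax optimal regret bounds.** The rate $\sqrt{H^3SAK}$ was established up to logarithms by Azar et al. (2017) and Domingues et al. (2021). Zhang et al. (2023) removed the burn-in cost, and Zamir, Boone, Zurek & Chen (2026) removed the logarithmic gap. Zhou et al. (2026) obtained horizon-independent bounds for time-homogeneous MDPs.

**Variance-dependent results.** The bounds of Zhou, Zhang & Du (2023) have been refined in their lower-order term (Zhang et al., 2023), combined with gaps (Chen et al., 2025), and extended to infinite horizons (Zamir, Zurek & Chen, 2026). See also Li et al. (2026). Table 1 compares main terms.

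| Work | Main term | Optimal over | Precision |
|---|---|---|---|
| Zhou, Zhang & Du (2023); Zhang et al. (2023) | $\widetilde O(\sqrt{\mathsf{Var}^\star HSAK})$ | variance-bounded classes | logarithms |
| Zamir, Boone, Zurek & Chen (2026) | $O(\sqrt{H^3SAK})$ | the class of all MDPs | constants |
| `TsallisPlay` (this work) | $\sqrt8\,\Phi_\rho(M)\sqrt K$ | variance-bounded classes | constants |
| `GaussPlay` (this work) | $\mathcal C_\rho(M)\sqrt K$ | small neighborhoods of every MDP | exact |

*Table 1: Time-inhomogeneous MDPs with rewards in $[0,1]$. The quantities are defined in Section 4, and $\rho\to0$ as $K\to\infty$.*

**Other problem-dependent results.** The theory of Graves & Lai (1997) and its finite-sample versions (Wagenmaker & Foster, 2023) identify the coefficient of $\log K$ at a fixed instance. That coefficient can diverge near ties, which is where $\sqrt K$ regret arises. Khamaru et al. (2021) study local minimax value estimation with a simulator.

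**Limit experiments.** Our optimality criterion and the coupling of likelihood ratios in Appendix B.5 come from asymptotic statistics (Hájek, 1972; Le Cam & Yang, 2000). The closest works in method are the Gaussian limits for bandits of Hirano & Porter (2023), Kuang & Wager (2024) and Adusumilli (2025). They describe behavior within $O(K^{-1/2})$ of a reference instance. We handle unknown transitions and obtain one guarantee over all MDPs.

## 3 Preliminaries

**Notations.** We write $e=(h,s,a)$ for a triple of step, state and action, and $n=HSA$ for the number of triples. $\mathbb V(P,f)$ is the variance of $f$ under $P$. The symbol $O^*(\cdot)$ hides a factor of at most $(2n\ln 3K)^C$, where $C$ is a universal constant.

**Finite-horizon MDPs.** An MDP $M$ has an initial distribution $\mu$, transition laws $P_e$, and reward laws $R_e$ on $[0,1]$ with means $r_e$. Given $e$, the reward and next state are independent.

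The distance between two MDPs is the largest of the $\ell_1$ distances between their initial or transition laws and the 1-Wasserstein distances between their reward laws. For fixed $S,A,H$, the set $\mathfrak M$ of all MDPs is compact. We write $\mathcal N(M,\varepsilon)$ for the ball of radius $\varepsilon$ about $M$.

**Policies.** Policies are Markov and may randomize. The *occupancy* $d^\pi(e)$ is the probability that $\pi$ visits $e$. A *menu* $\mathcal B$ assigns a nonempty action set $\mathcal B_h(s)$ to each step and state, and $\Pi(\mathcal B)$ is the set of policies using only those actions. Their occupancies form a polytope whose vertices come from deterministic policies.

**Value functions.** Let $J(\pi)$ be the expected return and $J^\star$ its maximum. Let $V^\star,Q^\star$ be the optimal value functions and $\Delta_e=V_h^\star(s)-Q_h^\star(s,a)$. The menu $\mathcal B^\star$ consists of the actions with $\Delta_e=0$.

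**Performance measure.** An algorithm $\mathbb A$ knows $S,A,H,K$ and chooses a policy $\pi^k$ before each episode. For an MDP $M$ and a class $\mathcal U\subseteq\mathfrak M$, define
$$\mathsf{Regret}_K(\mathbb A,M)=\mathbb E\sum_{k=1}^K\big(J^\star-J(\pi^k)\big),\qquad \mathfrak R_K(\mathcal U)=\inf_{\mathbb A}\sup_{M\in\mathcal U}\mathsf{Regret}_K(\mathbb A,M).$$

## 4 Variance Quantities for MDPs

The variance of the Bellman residual at $e$ is
$$\sigma_e^2=\mathbb V(R_e)+\mathbb V(P_e,V^\star_{h+1})\le H^2 .$$
Zanette & Brunskill (2019) use the maximum of these numbers, and Zhou, Zhang & Du (2023) use their sum along trajectories. The latter also define $\mathsf{Var}^\star$, the largest variance of the return over deterministic policies and initial states. Our quantities use the whole vector $\sigma$.

**Definition 1.** For $\rho\ge0$, let
$$\Phi_\rho(M)=\max\Big\{\sum_e\sigma_e\sqrt{d^\pi(e)}\ :\ J^\star-J(\pi)\le\rho\Big\}.$$

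**Definition 2 (Gaussian game).** An *environment* is a tuple $\mathcal E=(\mu,P,\sigma,\mathcal B)$, all known to the player. A vector $\theta\in[-L,L]^n$ is unknown. In each round $j\le N$, the player chooses $\pi_j\in\Pi(\mathcal B)$ and observes, independently for each $e$,
$$Y_j(e)\sim\mathsf N\Big(\frac{d^{\pi_j}(e)}N\,\theta_e,\ \frac{d^{\pi_j}(e)}N\,\sigma_e^2\Big).$$
Let $\mathrm{reg}_\theta(\pi)=\max_{\pi'\in\Pi(\mathcal B)}\langle d^{\pi'}-d^\pi,\theta\rangle$. Define
$$G_L(\mathcal E)=\inf_N\ \inf_{\text{strategy}}\ \sup_{\theta\in[-L,L]^n}\mathbb E\,\frac1N\sum_{j=1}^N\mathrm{reg}_\theta(\pi_j),\qquad G(\mathcal E)=\sup_LG_L(\mathcal E).$$
Strategies may be randomized. The *smoothed game* adds independent $\mathsf N(0,N^{-4})$ noise to every observation. Its value for fixed $L$ and $N$ is $\widetilde G_{L,N}(\mathcal E)$.

**Definition 3.** The *regret coefficient* of $M$ is
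$$\mathcal C(M)=G(\mu,P,\sigma,\mathcal B^\star).$$
Its finite-sample version $\mathcal C_\rho(M)$ is the maximum of $G(\mu,P,\sigma,\mathcal B)$ over menus all of whose policies satisfy $J^\star-J(\pi)\le\rho$.

By Lemma 12, $\mathcal C_\rho(M)=\mathcal C(M)$ once $\rho$ is below the smallest positive suboptimality of a deterministic policy.

### 4.1 Comparing $\mathcal C$, $\Phi_0$ and $\mathsf{Var}^\star$

For an environment, let $p_e=\max_{\pi\in\Pi(\mathcal B)}d^\pi(e)$. For an MDP, take $\mathcal B=\mathcal B^\star$.

**Proposition 1.**

(a) *Every environment satisfies $G\le\sqrt8\max_{\pi\in\Pi(\mathcal B)}\sum_e\sigma_e\sqrt{d^\pi(e)}$. Every MDP satisfies*
$$\mathcal C(M)\le\sqrt8\,\Phi_0(M)\le\sqrt{8\,\mathsf{Var}^\star HSA}.$$

(b) *For any two optimal policies $\pi,\pi'$,*
$$\mathcal C(M)\ge\frac18\Big(\sum_{e:p_e>0}\frac{\sigma_e^2\,(d^\pi(e)-d^{\pi'}(e))^2}{p_e}\Big)^{1/2}.$$
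*Moreover, $\mathcal C(M)=0$ exactly when all optimal policies have the same occupancy at every $e$ with $\sigma_e>0$.*

(c) *Suppose all optimal policies have the same state distributions $\mu_h$, as in a contextual bandit. Then $T/12\le\mathcal C(M)\le\sqrt8\,T$, where*
$$T=\sum_{(h,s):\,|\mathcal B_h^\star(s)|\ge2}\Big(\mu_h(s)\sum_{a\in\mathcal B_h^\star(s)}\sigma_{h,s,a}^2\Big)^{1/2}.$$

Thus $\sqrt K$ regret comes from noisy ties. The coefficient vanishes for deterministic MDPs and for MDPs with a unique optimal occupancy. At finite $K$, near-ties also matter, and $\mathcal C_\rho$ accounts for them.

**When $\mathcal C$ is much smaller than $\Phi_0$.** Let $H=2$ and let $S$ be even. At the initial state, two actions pay $1/2$ and lead uniformly to disjoint halves of the states. At step 2, one action per state pays $\mathrm{Bernoulli}(1/2)$. All other rewards are zero. Then $\mathsf{Var}^\star=1/4$ and $\Phi_0=\sqrt S/2$. Summing the observations along each branch reduces the game to a two-armed bandit, so Proposition 1 gives $1/12\le\mathcal C\le2$.

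**When $\mathcal C$ is as large as possible.** Now let both initial actions lead uniformly to all states, and let every action at step 2 pay $\mathrm{Bernoulli}(1/2)$. Again $\mathsf{Var}^\star=1/4$, but part (c) gives $\mathcal C=\Theta(\sqrt{SA})$.

## 5 Results of the Exactly Optimal Algorithm

**Algorithm description.** Both algorithms start with the same warm-up. It combines action elimination (Even-Dar et al., 2006) with exploration rewards inversely proportional to visit counts (Ménard et al., 2021). Hats denote empirical quantities, with arbitrary valid defaults where there are no data.

> **Algorithm 1: `WarmUp`$(\lambda)$**
>
> 1. Set $K_0=\lceil K/\lambda^2\rceil$, $L=\lambda^3$ and $\iota=\ln(9nSK^2)$. Let $\widehat{\mathcal B}$ contain all actions.
> 2. For $k=1,\dots,K_0+1$:
>    - Form the empirical model. Let $m_e$ be the larger of $1$ and the number of visits to $e$.
>    - Compute its optimal values $\widehat Q,\widehat V$ within $\widehat{\mathcal B}$, and the widths $w_{H+1}=0$ and $w_h(s)=\max_{a\in\widehat{\mathcal B}_h(s)}\{4HS\iota/\sqrt{m_e}+\widehat P_ew_{h+1}\}$.
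>    - Delete every action with $\widehat V_h(s)-\widehat Q_h(s,a)>2w_h(s)$. Recompute and repeat until none is deleted.
>    - If $k\le K_0$, play a policy in $\Pi(\widehat{\mathcal B})$ maximizing $\sum_e\widehat d^\pi(e)/m_e$.
> 3. Let $\widehat p_e=\max_{\pi\in\Pi(\widehat{\mathcal B})}\widehat d^\pi(e)$ and $\chi_e=\mathbf 1[\widehat p_e\ge\lambda^{-4}\text{ and }3w_h(s)\le L/\sqrt K]$.
> 4. Let $\widehat\sigma_e^2=\chi_e\big(\mathbb V(\widehat R_e)+\mathbb V(\widehat P_e,\widehat V_{h+1})\big)$, rounded down to a multiple of $1/K$. Set $\widehat{\mathcal E}=(\widehat\mu,\widehat P,\widehat\sigma,\widehat{\mathcal B})$.

These estimates are then frozen. Each later episode produces a *residual vector* $\zeta\in\mathbb R^n$. It is zero at unvisited triples. At a visited triple $e=(h,s,a)$ with reward $r$ and next state $s'$,
$$\zeta(e)=\chi_e\big(r+\widehat V_{h+1}(s')-\widehat V_h(s)\big).$$

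> **Algorithm 2: `GaussPlay`**
>
> 1. Run `WarmUp` with $\lambda=K^{1/104}$. Set $N=\lceil\lambda^8\rceil$ and $b=\lceil K/N\rceil$.
> 2. Choose a strategy for the smoothed game on $\widehat{\mathcal E}$ with worst-case regret at most $\widetilde G_{L,N}(\widehat{\mathcal E})+1/\lambda$.
> 3. In each round, play its policy for $b$ episodes. Give it the feedback $\frac{\sqrt K}{Nb}\sum_{i=1}^b\zeta_i+N^{-2}Z$, where $Z$ is a fresh standard Gaussian vector.
> 4. Stop after $K$ episodes in total.

Because of the rounding, only finitely many games can arise in step 2.

**Theorem 2.** *There is $\rho=O^*(K^{-51/104})$, depending only on $n$ and $K$, such that for every $M$ and $K$,*
$$\mathsf{Regret}_K(\mathtt{GaussPlay},M)\le\mathcal C_\rho(M)\sqrt K+O^*(K^{51/104}).$$

**Proof sketch.** The warm-up costs $O^*(\sqrt K/\lambda)$ and keeps all optimal actions. Afterwards, the mean residuals scaled by $\sqrt K$ form a vector in $[-L,L]^n$. The feedback is close in total variation to that of the smoothed game. Finally, smoothing, limiting the number of rounds, and estimating the environment each change the value of the game by $O^*(1/\lambda)$. See Appendix B.3.

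**Corollaries.** The following statements combine Theorem 2 with the lower bound of Section 7. The numbers $S,A,H$ are fixed.

**Corollary 3 (exact local minimax regret).** *For every MDP $M$,*
$$\lim_{\varepsilon\downarrow0}\liminf_{K\to\infty}\frac{\mathfrak R_K(\mathcal N(M,\varepsilon))}{\sqrt K}=\lim_{\varepsilon\downarrow0}\limsup_{K\to\infty}\sup_{M'\in\mathcal N(M,\varepsilon)}\frac{\mathsf{Regret}_K(\mathtt{GaussPlay},M')}{\sqrt K}=\mathcal C(M).$$

Call $f:\mathfrak M\to[0,\infty)$ *achievable* if some algorithm has regret at most $f(M)\sqrt K+o(\sqrt K)$, uniformly in $M$.

**Corollary 4 (the best environment norm).** *A continuous $f$ is achievable if and only if $f\ge\mathcal C$. The algorithm `GaussPlay` achieves all such $f$ simultaneously.*

Continuity matters here. If the coefficient may depend on which action is optimal, there is a real trade-off already in bandits (Lattimore, 2015).

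**Corollary 5 (exact minimax constants).** *For $v>0$, let $\mathcal U_v=\{M:\mathsf{Var}^\star\le v\}$. Then*
$$\lim_{K\to\infty}\mathfrak R_K(\mathcal U_v)/\sqrt K=\max_{M\in\mathcal U_v}\mathcal C(M),$$
*and `GaussPlay` attains this limit without knowing $v$. The case $v=H^2/4$ covers all MDPs.*

## 6 Results of the Efficient Algorithm

**Algorithm description.** We replace the optimal strategy with follow-the-regularized-leader. The regularizer is the $1/2$-Tsallis entropy (Audibert & Bubeck, 2009), applied to occupancies as in Jin & Luo (2020) and weighted here by standard deviations.

> **Algorithm 3: `TsallisPlay`**
>
> 1. Run `WarmUp` with $\lambda=K^{1/18}$.
> 2. Let $\widehat{\mathcal X}$ be the occupancy polytope of $\widehat{\mathcal E}$. Let $\bar x$ be the average of $n$ of its points, one maximizing each coordinate. Put $\mathcal X=(1-\lambda^{-4})\widehat{\mathcal X}+\lambda^{-4}\bar x$.
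> 3. Put $v_e=\widehat\sigma_e+1/\lambda$ and $\Psi(x)=\sqrt2\sum_e\chi_ev_e\sqrt{x(e)}$.
> 4. In the $k$-th remaining episode, choose $x_k\in\mathcal X$ maximizing $\langle x,\sum_{i<k}g_i\rangle+\Psi(x)$. Play a policy in $\Pi(\widehat{\mathcal B})$ with empirical occupancy $x_k$.
> 5. Set $g_k(e)=\zeta_k(e)/(\sqrt K\,x_k(e))$ if $\chi_e=1$, and $g_k(e)=0$ otherwise.

The warm-up needs only dynamic programming. Each later episode needs one concave maximization with $n$ variables and $O(n)$ linear constraints.

**Theorem 6.** *There is $\rho=O^*(K^{-4/9})$, depending only on $n$ and $K$, such that for every $M$ and $K$,*
$$\mathsf{Regret}_K(\mathtt{TsallisPlay},M)\le\sqrt8\,\Phi_\rho(M)\sqrt K+O^*(K^{4/9}).$$

**Proof sketch.** After shaping, the second moment of each residual is essentially its variance. The penalty and stability terms of the usual analysis are then each at most $\sqrt2\,\Phi_\rho$, up to lower-order errors. See Appendix B.4.

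**Corollary 7.** *The regret of `TsallisPlay` is at most $\sqrt{8\,\mathsf{Var}^\star HSAK}+O^*(K^{4/9})$. In particular, its main term never exceeds $\sqrt{2H^3SAK}$.*

Zhou, Zhang & Du (2023) proved the lower bound $\Omega(\sqrt{vHSAK})$ at variance level $v=O(H^2)$, for $S\ge6$, $A\ge2$, $H\ge3\lfloor\log_2(S-2)\rfloor$ and $K\ge HSA$. The main term of Corollary 7 matches it up to a universal constant.

## 7 Regret Lower Bounds

**Theorem 8.** *For every MDP $M$ and every $\varepsilon>0$,*
$$\liminf_{K\to\infty}\mathfrak R_K(\mathcal N(M,\varepsilon))/\sqrt K\ \ge\ \mathcal C(M).$$
*If all mean rewards of $M$ lie in $(0,1)$, the same holds for any radii $\varepsilon_K$ with $\sqrt K\varepsilon_K\to\infty$.*

The proof tilts each reward and transition law in the direction of its Bellman residual. It then converts any algorithm for the tilted MDPs into a strategy for the Gaussian game. See Appendix B.5.

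## 8 Conclusion

The $\sqrt K$ coefficient of regret at a tabular MDP is determined by its optimal occupancies and its residual variances, and adapting to it has no first-order cost. It remains open whether an efficient algorithm can come within a constant factor of $\mathcal C(M)$ at every MDP. Other open problems are to reduce the lower-order term and to find the corresponding coefficient for time-homogeneous MDPs.

## A Technical Lemmas

**Lemma 9 (Lindeberg replacement).** *Let $X=\sum_iX_i$ be a sum of independent random vectors, $Y$ a Gaussian vector, and $Z$ an independent standard Gaussian vector. For $\tau>0$, the total variation distance between $X+\tau Z$ and $Y+\tau Z$ is*
$$O\Big(\frac{\|\mathbb EX-\mathbb EY\|_1}{\tau}+\frac{\|\mathrm{Cov}X-\mathrm{Cov}Y\|_1}{\tau^2}+\frac{\sum_i\mathbb E\|X_i-\mathbb EX_i\|_2^3}{\tau^3}\Big),$$
*where $\|\cdot\|_1$ is entrywise. The last term can be dropped if $X$ is Gaussian.*

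*Proof.* For a measurable set $U$, let $f(y)=\mathbb P(y+\tau Z\in U)$. Differentiating the Gaussian density shows that the derivatives of $f$ of order $j\le3$ along unit vectors are $O(\tau^{-j})$.

Replace the $X_i$ one at a time by Gaussians with the same mean and covariance. The centered third moment of each replacement is $O((\mathrm{tr}\,\mathrm{Cov}X_i)^{3/2})=O(\mathbb E\|X_i-\mathbb EX_i\|_2^3)$, so Taylor's theorem gives the last term.

Then interpolate the mean and covariance linearly to those of $Y$. The derivative of $\mathbb Ef$ along this path is $\langle\mathbb EY-\mathbb EX,\mathbb E\nabla f\rangle+\frac12\langle\mathrm{Cov}Y-\mathrm{Cov}X,\mathbb E\nabla^2f\rangle$, which gives the first two terms. ∎

## B Missing Proofs

### B.1 Properties of the Gaussian Game

The game can be realized with independent *tapes* $t\mapsto\theta_et+\sigma_eW_e(t)$, where the $W_e$ are Brownian motions. Playing $\pi$ reveals the increment over the next $d^\pi(e)/N$ units of tape $e$. Given an increment, the intervening path is a Brownian bridge whose law does not involve $\theta$. We may therefore let the player see the whole revealed path.

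We use the following elementary facts.

- By convexity, some policy $\bar\pi\in\Pi(\mathcal B)$ has $d^{\bar\pi}(e)\ge p_e/n$ for all $e$.
- By repeating rounds, we may replace a strategy's number of rounds with any multiple of it.
- Regret is nonnegative. A strategy using more than $N$ rounds of length $1/N$ can thus be cut off without increasing its regret.
- $G_L$ is nondecreasing in $\sigma$, since the player can add noise. Scaling $\sigma$ by $c>0$ scales $G$ by $c$.
- The player can generate a tape with any known drift.

Finally, $\mathrm{reg}_\theta\le2H\|\theta\|_\infty$, and
$$|\mathrm{reg}_\theta(\pi)-\mathrm{reg}_{\theta'}(\pi)|\le\sum_ep_e|\theta_e-\theta'_e|.\tag{1}$$

**Lemma 10 (few rounds and smoothed feedback suffice).** *For $L\ge1$,*
$$G_L\le\widetilde G_{L,N}\le G_L+O(n^2L/\sqrt N).$$

*Proof.* The first inequality holds because the player can add the smoothing noise.

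For the second, put $\tau=N^{-2}$ and $\eta=\sqrt{2n/N}$. The claim is trivial if $\eta>1/2$. Otherwise fix $\delta>0$ and a strategy $\mathsf S$ for the unsmoothed game with regret at most $G_L+\delta$. We may assume it has $N'N$ rounds for an integer $N'$.

Play $\bar\pi$ for the first $\lceil\eta N\rceil$ rounds. If $p_e\ge\eta$, the sum $t_e$ of $d^{\bar\pi}(e)/N$ over these rounds is at least $\eta^2/n=2/N$. Define $\theta'\in[-L,L]^n$ in three cases.

1. If $p_e<\eta$, set $\theta'_e=0$.
2. If $p_e\ge\eta$ and $\sigma_e<\eta^2$, let $\theta'_e$ be the sum of the observations divided by $t_e$, clipped to $[-L,L]$. Its mean squared error is at most $\eta^4/t_e+N\tau^2/t_e^2\le2n\eta^2$.
3. Otherwise set $\theta'_e=\theta_e$.

In the first two cases the player knows $\theta'_e$ and generates a fresh tape with that drift.

In the third case, an observation has law $\mathsf N(u\theta_e,(u+v)\sigma_e^2)$, where $u=d^\pi(e)/N$ and $v=\tau^2/\sigma_e^2\le N^{-2}$. Multiplying it by $u/(u+v)$ gives an exact tape increment of length $u^2/(u+v)\ge u-N^{-2}$. Smoothing therefore loses at most $1/N$ of tape over the whole game. We realize these observations on tapes independent of $\theta'$.

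Now repeat two steps. First simulate the next $N'$ rounds of $\mathsf S$ on tape that has been revealed but not yet used. This uses $x(e)/N\le1/N$ of tape $e$, where $x$ is the average occupancy in those rounds. Then play one real round with occupancy $x$. This restores the used length, apart from the smoothing loss. The initial reserve is $2/N$ before losses, so at least $1/N$ is available whenever a simulation step begins.

Conditionally on $\theta'$, this is a genuine run of $\mathsf S$ against $\theta'$. Regret is affine in the occupancy, so by (1) our regret is at most
$$2HL(\eta+1/N)+G_L+\delta+n\eta L+n\sqrt{2n}\,\eta .$$
Let $\delta\to0$. ∎

**Lemma 11.** *Let $L\ge1$. Suppose two environments share a menu, and their values of $d^\pi(e)$ and of $d^\pi(e)\sigma_e^2$ differ by at most $\varepsilon$ for all $e$ and all policies in the menu. Then their values of $\widetilde G_{L,N}$ differ by $O(n^2L^2N^4\varepsilon)$.*

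*Proof.* By Lemma 9, the feedback laws of any policy are within total variation $O(nLN^3\varepsilon)$. Run the same strategy in both environments and couple the rounds. The policy sequences agree except with probability $O(nLN^4\varepsilon)$. The two regret functions are bounded by $2HL$ and differ by at most $2nL\varepsilon$. ∎

Given a menu $\mathcal B'$ and a policy $\pi$, let $\pi^\circ$ replace every action outside $\mathcal B'$ with a fixed allowed action. Let $q(\pi)$ be the probability that $\pi$ takes an action outside $\mathcal B'$. Coupling the two trajectories gives
$$|d^\pi(e)-d^{\pi^\circ}(e)|\le q(\pi).\tag{2}$$

**Lemma 12 (monotonicity).** *If $\mathcal B'\subseteq\mathcal B$, then $G(\mu,P,\sigma,\mathcal B')\le G(\mu,P,\sigma,\mathcal B)$.*

*Proof.* Fix $g>G(\mathcal B)$, a bound $L$, and $L'>nL$. Take a strategy $\mathsf S$ for $\mathcal B$ with regret at most $g$ on $[-L',L']^n$ and an arbitrarily large number $N$ of rounds.

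Given $\theta\in[-L,L]^n$, let $\theta'_e$ equal $\theta_e$ on triples reachable within $\mathcal B'$, equal $-L'$ on actions outside $\mathcal B'$, and equal zero elsewhere. By (2),
$$\mathrm{reg}^{\mathcal B}_{\theta'}(\pi)\ge\mathrm{reg}^{\mathcal B'}_\theta(\pi^\circ)+(L'-nL)\,q(\pi).$$

Let $p$ be the smallest positive $p_e$ for $\mathcal B'$, and fix $\beta>0$. Play the policy $\bar\pi$ of $\mathcal B'$ for $\lceil\beta N\rceil$ rounds. This stores at least $\beta p/n$ of each reachable tape. The other tapes have known drifts and can be generated.

Then run $\mathsf S$ on the tapes, playing $\pi_j^\circ$ whenever it requests $\pi_j$. By (2), the reserve runs out only if $\frac1N\sum_jq(\pi_j)>\beta p/n$. Markov's inequality and the displayed bound give
$$G_L(\mathcal B')\le g+2HL\Big(\beta+\frac1N+\frac{ng}{\beta p(L'-nL)}\Big).$$
Let $N\to\infty$, then $L'\to\infty$, then $\beta\to0$. ∎

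**Lemma 13 (continuity).** *For a fixed menu, $G$ is finite and continuous in $(\mu,P,\sigma)$ on the set $\|\sigma\|_\infty\le H$.*

*Proof.* By Lemmas 10 and 11, each $G_L$ is a uniform limit of continuous functions. Hence $\overline G_L=\max_{\mathcal B'\subseteq\mathcal B}G_L(\mathcal B')$ is continuous, and $\overline G_L\le G$ by Lemma 12. We show that $\overline G_L\to G$ uniformly. Constants in $O_n(\cdot)$ depend only on $n$.

For each submenu, replace the cube in the definition of $G_L$ with the larger set $\{\theta:\sqrt{p_e}|\theta_e|\le L\text{ for all }e\}$, using that submenu's $p_e$. Let $F_L$ be the largest resulting value. Then $G\le\sup_LF_L$. Replacing $\theta_e$ by zero wherever $p_e<L^{-4}$, and using (1), gives
$$F_L\le\overline G_{L^3}+n/L.\tag{3}$$

We claim that for $L$ large in terms of $n$,
$$F_L\le F_{L/2}+O_n(L^{-1/4}).\tag{4}$$
Fix a submenu and ignore its unreachable triples. Every policy has regret at most $nL$. Take $N$ large and play $\bar\pi$ for $\lceil L^{-5/4}N\rceil$ rounds, at cost $O_n(L^{-1/4})$. This gives estimates for which $\sqrt{p_e}(\widehat\theta_e-\theta_e)$ is a centered Gaussian with variance at most $nH^2L^{5/4}$. Except with probability $O_n(L^{-2})$,
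$$|\widehat\theta_e-\theta_e|\le L^{3/4}/\sqrt{p_e}\quad\text{for all }e.$$
The exceptional event costs $O_n(1/L)$, so assume these inequalities hold.

Let $Q$ be the optimal action values for rewards $\theta$, and let $\widehat Q,\widehat V$ be the optimal values for $\widehat\theta$. Starting from $e$, any policy visits $e'$ with probability at most $\min\{1,p_{e'}/p_e\}\le\sqrt{p_{e'}/p_e}$. Therefore
$$|\widehat Q(e)-Q(e)|\le nL^{3/4}/\sqrt{p_e}.$$
Note that $p_e$ is the same for all allowed actions at a state. Keep the actions with $\widehat V_h(s)-\widehat Q(e)\le2nL^{3/4}/\sqrt{p_e}$. This retains every optimal action.

Now put
$$\theta'_e=\theta_e+P_e\widehat V_{h+1}-\widehat V_h(s)=(\theta_e-\widehat\theta_e)-\big(\widehat V_h(s)-\widehat Q(e)\big).$$
This shifts all policy values by the same amount, and the player can shift its observations accordingly. On retained triples, $\sqrt{p_e}|\theta'_e|\le3nL^{3/4}\le L/2$. Shrinking the menu can only reduce $p_e$. We finish by running a near-optimal strategy for the retained menu at level $L/2$. There are finitely many menus, so these strategies can share one number of rounds. This proves (4).

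Summing (4) over $2L,4L,\dots$ and applying (3) gives $G\le\overline G_{L^3}+O_n(L^{-1/4})$. ∎

### B.2 The Warm-Up (Algorithm 1)

At the end of the warm-up, define
$$\tilde r_e=r_e+P_e\widehat V_{h+1}-\widehat V_h(s),\qquad\theta_e=\sqrt K\,\chi_e\tilde r_e .$$
Let $\widehat{\mathrm{reg}}_\theta$ be the regret function of $\widehat{\mathcal E}$.

**Lemma 14.** *Let $1\le\lambda\le K^{1/18}$. With probability at least $1-1/K$, the warm-up has regret $O^*(\sqrt K/\lambda)$, and the following hold for every $\pi\in\Pi(\widehat{\mathcal B})$.*

(a) *$J^\star-J(\pi)=O^*(\lambda/\sqrt K)$.*

(b) *Both $|\widehat d^\pi(e)-d^\pi(e)|$ and $|\widehat d^\pi(e)\widehat\sigma_e^2-\chi_ed^\pi(e)\sigma_e^2|$ are $O^*(\lambda/\sqrt K)$.*

(c) *$\|\theta\|_\infty\le L$, and $\sqrt K(J^\star-J(\pi))\le\widehat{\mathrm{reg}}_\theta(\pi)+O^*(1/\lambda)$.*

(d) *An episode under $\pi$ has $\|\zeta\|_\infty\le H$ and $\mathbb E\zeta(e)=d^\pi(e)\theta_e/\sqrt K$. Both $\mathbb E\zeta\zeta^\top$ and $\mathrm{Cov}\,\zeta$ are entrywise within $O^*(L/\sqrt K)$ of $\mathrm{diag}(\widehat d^\pi(e)\widehat\sigma_e^2)$.*

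*Proof.* **Concentration.** By Bernstein's and Hoeffding's inequalities and a union bound over sample sizes, the following hold throughout the warm-up, except with probability $8nSK\exp(-\iota)$:

- $|\widehat P_e(s')-P_e(s')|\le\sqrt{2P_e(s')\iota/m_e}+\iota/m_e$, and the analogous bound holds for $\widehat\mu$.
- The first two empirical reward moments are within $\sqrt{\iota/m_e}$ of their means.

In particular, $|\widehat r_e-r_e|+H\|\widehat P_e-P_e\|_1\le4HS\iota/\sqrt{m_e}$.

Let $X_k\in[0,H]$ be the sum of $1/m_e$ along episode $k$. Then $\sum_kX_k\le n(2+\ln K)$. Since $\exp(-x)\le1-x/2$ on $[0,1]$, an exponential supermartingale gives, except with probability $\exp(-\iota)$,
$$\sum_{k\le K_0}\mathbb E[X_k\mid\text{past}]\le2\sum_{k\le K_0}X_k+2H\iota=O^*(1).\tag{5}$$
The total failure probability is at most $1/K$. Assume all these events hold.

**Elimination.** While the menu contains all optimal actions, backward induction gives $|\widehat Q_h(s,a)-Q_h^\star(s,a)|\le w_h(s)$ for allowed actions. Hence no optimal action is ever deleted, and each surviving action has $\Delta_e\le4w_h(s)$.

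**Exploration.** For $f$ with values in $[0,H]$, the transition bound and the AM–GM inequality give
$$|(\widehat P_e-P_e)f|\le\frac{P_ef}{2H}+\frac{2H^2S\iota}{m_e}.$$
So each of $P_ef$ and $\widehat P_ef$ is at most $1+1/H$ times the other, plus $O^*(1/m_e)$.

Let $U^\pi$ and $\widehat U^\pi$ be the true and empirical value functions of $\pi$ for the reward $1/m_e$. Unrolling the last bound shows that each is at most $O^*(1)$ times the other, at every step and state. The same holds for their averages under $\mu$ and $\widehat\mu$, because $\widehat\mu$ has at least as many samples as any triple.

Let $u_k=\max_{\pi\in\Pi(\widehat{\mathcal B})}\sum_ed^\pi(e)/m_e$ in iteration $k$. The choice of policy now gives $u_k=O^*(\mathbb E[X_k\mid\text{past}])$ for $k\le K_0$. The sequence $u_k$ is nonincreasing, so (5) yields $u_k=O^*(1/k)$ for all $k\le K_0+1$.

If $\pi'$ attains the maxima defining $w$, Cauchy–Schwarz gives $w_h(s)^2=O^*(\widehat U_h^{\pi'}(s))=O^*(U_h^{\pi'}(s))$. Following $\pi$ before step $h$ and $\pi'$ afterwards shows that
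$$\mathbb E^\pi[w_h(s_h)^2]=O^*(u_k)=O^*(1/k)\qquad\text{for all }\pi\in\Pi(\widehat{\mathcal B}).\tag{6}$$
Thus every allowed policy has $J^\star-J(\pi)=\sum_ed^\pi(e)\Delta_e=O^*(k^{-1/2})$. This proves the warm-up regret bound and (a).

**Part (b).** Changing the transition laws one step at a time gives
$$\|\widehat d^\pi-d^\pi\|_1\le H\|\widehat\mu-\mu\|_1+H\sum_ed^\pi(e)\|\widehat P_e-P_e\|_1=O^*(K_0^{-1/2}).$$
Let $\tilde\sigma_e^2=\mathbb V(R_e)+\mathbb V(P_e,\widehat V_{h+1})$. Then $|\widehat\sigma_e^2-\chi_e\tilde\sigma_e^2|=O^*(m_e^{-1/2})$ and $|\tilde\sigma_e^2-\sigma_e^2|\le4HP_ew_{h+1}$. By the bound on $u_k$ and (6), both errors have $d^\pi$-weighted sum $O^*(K_0^{-1/2})$. This proves (b).

**Part (c).** For allowed actions,
$$\tilde r_e=\widehat Q_h(s,a)-\widehat V_h(s)+(r_e-\widehat r_e)+(P_e-\widehat P_e)\widehat V_{h+1}.$$
So $|\tilde r_e|\le3w_h(s)$, and $\|\theta\|_\infty\le L$.

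Telescoping gives $J(\pi)=\mu\widehat V_1+\langle d^\pi,\tilde r\rangle$. We bound the contribution to $\sqrt K\langle d^\pi,|\tilde r|\rangle$ of the triples with $\chi_e=0$.

- If $3w_h(s)>L/\sqrt K$, then $\sqrt K|\tilde r_e|\le9Kw_h(s)^2/L$. By (6), these triples contribute $O^*(K/(K_0L))=O^*(1/\lambda)$.
- The others have $\widehat p_e<\lambda^{-4}$. By (b), they contribute at most $nL(\lambda^{-4}+O^*(\lambda/\sqrt K))=O^*(1/\lambda)$.

Replacing $d^\pi$ with $\widehat d^\pi$ costs a further $O^*(L\lambda/\sqrt K)=O^*(1/\lambda)$. Since the menu contains an optimal policy, (c) follows.

**Part (d).** At a visited triple, $\zeta(e)$ equals $\theta_e/\sqrt K$ plus a conditionally centered term of variance $\chi_e\tilde\sigma_e^2$. Centered terms at different steps are uncorrelated, and two triples at the same step are never both visited. Terms involving the means contribute $O^*(L/\sqrt K)$. The estimates in the proof of (b) finish the argument. ∎

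In the next two proofs we condition on a warm-up satisfying Lemma 14. The complementary event adds at most $H$ to the expected regret. We also let the second stage run for at least $K$ episodes, which can only increase regret.

### B.3 Proof of Theorem 2

Here $\sqrt K=\lambda^{52}$, $L=\lambda^3$ and $N\le2\lambda^8$. Fix a policy in the menu. Compare $\frac{\sqrt K}{Nb}\sum_i\zeta_i$ with the unsmoothed observation in $\widehat{\mathcal E}$ under $\theta$. By Lemma 14(b,d):

- The means differ by $O^*(\lambda^4/(N\sqrt K))$.
- The covariances differ by $O^*(\lambda^3/(N\sqrt K))$.
- The centered third moments of the summands total $O^*(1/(N\sqrt K))$.

Lemma 9 with $\tau=N^{-2}$ bounds the total variation in one round by $O^*(\lambda^{48}/(N\sqrt K))$. Couple all $N$ rounds. The game regret is at most $2HL$, so its expectation changes by $O^*(\lambda^{51}/\sqrt K)=O^*(1/\lambda)$. Therefore
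$$\begin{aligned}\mathbb E\,\frac1N\sum_j\widehat{\mathrm{reg}}_\theta(\pi_j)&\le\widetilde G_{L,N}(\widehat{\mathcal E})+O^*(1/\lambda)\\&\overset{\text{(i)}}\le\widetilde G_{L,N}(\mu,P,\chi\sigma,\widehat{\mathcal B})+O^*(1/\lambda)\\&\overset{\text{(ii)}}\le G(\mu,P,\sigma,\widehat{\mathcal B})+O^*(1/\lambda)\\&\overset{\text{(iii)}}\le\mathcal C_\rho(M)+O^*(1/\lambda).\end{aligned}$$
Step (i) uses Lemmas 11 and 14(b). Step (ii) uses Lemma 10 and monotonicity in $\sigma$. Step (iii) uses Lemma 14(a), with $\rho=O^*(\lambda/\sqrt K)$.

Since $Nb\le K+N$, Lemma 14(c) bounds the regret of the second stage by $\mathcal C_\rho(M)\sqrt K+O^*(\sqrt K/\lambda)$. Adding the warm-up proves the theorem. ∎

### B.4 Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6.* Here $\sqrt K=\lambda^9$. All sums over $e$ are restricted to $\chi_e=1$. On these coordinates, every $x\in\mathcal X$ has $x(e)\ge\lambda^{-4}\widehat p_e/n\ge\lambda^{-8}/n$.

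The Bregman divergence of $-\Psi$ is
$$D(x,y)=\sum_e\frac{v_e}{\sqrt{2y(e)}}\Big(\sqrt{x(e)}-\sqrt{y(e)}\Big)^2 .$$
Let $T_k$ be the maximum value in step 4 of Algorithm 3. First-order optimality of $x_k$ gives
$$T_{k+1}\le T_k+\langle x_k,g_k\rangle+s_k,\qquad s_k=\max_{x\in\mathcal X}\{\langle x-x_k,g_k\rangle-D(x,x_k)\}.$$
Since $\Psi\ge0$, every $y\in\mathcal X$ satisfies
$$\sum_{k\le K}\langle y-x_k,g_k\rangle\le\max_{\mathcal X}\Psi+\sum_{k\le K}s_k.\tag{7}$$

To bound $s_k$, fix a coordinate and write $u=x_k(e)$, $g=g_k(e)$ and $\kappa=v_e/\sqrt{2u}$. Then $|g|/\kappa\le\sqrt{2n}H\lambda^{-4}$. We may assume this is at most $1/2$, since otherwise $HK=O^*(1)$.

With $z=\sqrt{x(e)}-\sqrt u$, the coordinate contributes at most
$$\max_z\{2g\sqrt u\,z-(\kappa-g)z^2\}=\frac{ug^2}{\kappa-g}\le\big(1+O^*(\lambda^{-4})\big)\frac{\sqrt2\,\zeta_k(e)^2}{Kv_e\sqrt u}.$$
Lemma 14(d) gives $\mathbb E[\zeta_k(e)^2\mid\text{past}]\le uv_e^2+O^*(\lambda^{-6})$. Also $1/(v_e\sqrt u)=O^*(\lambda^5)$. Hence
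$$\mathbb E\sum_ks_k\le\max_{\mathcal X}\Psi+O^*(1/\lambda).$$

Next, let $\pi_k$ be the policy played. Then $\mathbb E[g_k(e)\mid\text{past}]=\theta_ed^{\pi_k}(e)/(Kx_k(e))$. Since $|y(e)-x_k(e)|\le\widehat p_e\le n\lambda^4x_k(e)$, Lemma 14(b) gives
$$\big|\langle y-x_k,\ \mathbb E[g_k\mid\text{past}]-\theta/K\rangle\big|=O^*\Big(\frac{\lambda^4L\lambda}{K\sqrt K}\Big)=O^*\Big(\frac1{K\lambda}\Big).$$

Choose $y$ to maximize $\langle y,\theta\rangle$ over $\mathcal X$. This is within $2HL\lambda^{-4}=2H/\lambda$ of the maximum over $\widehat{\mathcal X}$. Taking expectations in (7),
$$\mathbb E\,\frac1K\sum_k\widehat{\mathrm{reg}}_\theta(\pi_k)\le2\max_{\mathcal X}\Psi+O^*(1/\lambda)\le\sqrt8\,\Phi_\rho(M)+O^*(1/\lambda).$$
The last step uses Lemma 14(a,b) and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$. Lemma 14(c) and the warm-up bound complete the proof. ∎

*Proof of Corollary 7.* Let $\xi_h=r_h+V^\star_{h+1}(s_{h+1})-Q_h^\star(s_h,a_h)$. These are martingale differences, and
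$$\sum_h\xi_h=\sum_hr_h+\sum_h\Delta_{e_h}-V_1^\star(s_1).\tag{8}$$
Condition on $s_1$, apply the triangle inequality to standard deviations, and use $0\le\sum_h\Delta_{e_h}\le H^2$. For deterministic $\pi$ this gives
$$\sum_ed^\pi(e)\sigma_e^2\le\Big(\sqrt{\mathsf{Var}^\star}+H\sqrt{J^\star-J(\pi)}\Big)^2.$$
The right side is concave in the occupancy, so the bound extends to all policies. By Cauchy–Schwarz,
$$\Phi_\rho(M)\le\sqrt n\,\big(\sqrt{\mathsf{Var}^\star}+H\sqrt\rho\big).\tag{9}$$
Apply Theorem 6, and note that $\mathsf{Var}^\star\le H^2/4$. ∎

### B.5 Proof of Theorem 8

Let $M^\beta$ be obtained by replacing each reward $r$ with $\beta+(1-2\beta)r$. Its mean rewards lie in $(0,1)$, it tends to $M$ as $\beta\downarrow0$, and
$$\mathcal C(M^\beta)=(1-2\beta)\,\mathcal C(M).\tag{10}$$
It therefore suffices to prove the second statement.

Suppose that, along a sequence of values of $K$, some algorithms have regret at most $g\sqrt K$ throughout $\mathcal N(M,\varepsilon_K)$. We show that $G_L\le g$ for every $L$. Fix $L$ and $N$. The asymptotic notation below may depend on $M,L,N,g$, and is uniform in $\theta\in[-L,L]^n$. Call $e$ *active* if $p_e>0$ for $\mathcal B^\star$. The other coordinates of $\theta$ do not affect the game, so we set them to zero.

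**Nearby MDPs.** Let $\xi_e=r+V^\star_{h+1}(s')-Q_h^\star(s,a)$, using the value functions of $M$. Define $M_\theta$ by changing each active triple as follows.

- If $\sigma_e>0$, tilt the law of $(r,s')$ by a density proportional to $\exp(\theta_e\xi_e/(\sigma_e^2\sqrt K))$. The density factorizes, so $r$ and $s'$ remain independent.
- If $\sigma_e=0$, add $\theta_e/\sqrt K$ to the deterministic reward.

For large $K$, this is an MDP at distance $O(K^{-1/2})$ from $M$. Its mean of $\xi_e$ is $\theta_e/\sqrt K+O(1/K)$.

**Regret in the nearby MDPs.** Define $\pi^\circ$ using $\mathcal B^\star$, and compute $q(\pi)$ in $M_\theta$. By (2), the occupancy of $\pi$ in $M_\theta$ satisfies
$$|d_\theta^\pi(e)-d^{\pi^\circ}(e)|\le q(\pi)+O(K^{-1/2}).\tag{11}$$
Identity (8) gives $J_\theta(\pi)=J^\star+\sum_ed_\theta^\pi(e)(\mathbb E_\theta\xi_e-\Delta_e)$. Let $\Delta_{\min}$ be the smallest positive gap of $M$, or $1$ if there is none. Then
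$$\sqrt K\big(J_\theta^\star-J_\theta(\pi)\big)\ge\mathrm{reg}_\theta(\pi^\circ)+q(\pi)\big(\sqrt K\Delta_{\min}-nL\big)-O(K^{-1/2}).$$
Summing over episodes gives
$$\mathbb E_\theta\frac1K\sum_k\mathrm{reg}_\theta\big((\pi^k)^\circ\big)\le g+o(1),\qquad\mathbb E_\theta\sum_kq(\pi^k)=O(\sqrt K).\tag{12}$$

Let $x_k$ be the occupancy of $(\pi^k)^\circ$ in $M$, and let $c_k(e)$ count the visits to $e$ in the first $k$ episodes. The process $c_k(e)-\sum_{i\le k}d_\theta^{\pi^i}(e)$ is a martingale with bounded increments. Doob's inequality, (11) and (12) give
$$\mathbb E_\theta\max_{k\le K}\Big|c_k(e)-\sum_{i\le k}x_i(e)\Big|=O(\sqrt K).\tag{13}$$

**Turning tape into samples.** Fix an active $e$ with $\sigma_e>0$, and let $b=\lfloor K/N\rfloor$. After scaling, a piece of tape of length $1/N$ gives one observation from $\mathsf N(t,1)$, where $t=\theta_e/(\sigma_e\sqrt N)$.

Draw a block of $b$ independent samples of $(r,s')$ from $M$. Let $Z_b$ be the sum of their residuals divided by $\sigma_e\sqrt b$. By the central limit theorem, the block can be coupled with a standard Gaussian $Z$ so that $Z_b-Z\to0$ in probability. Use the conditional law of the block given $Z$ as a randomized map. This map does not depend on $\theta$.

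On input $\mathsf N(t,1)$, its output has density $\mathbb E[\exp(tZ-t^2/2)\mid\text{block}]$ with respect to the untilted law. A block from $M_\theta$ has density
$$\exp\big(t\sqrt{Nb/K}\,Z_b-t^2/2+o(1)\big).$$
This density and $\exp(tZ-t^2/2)$ are nonnegative with mean one, and their difference tends to zero in probability, uniformly for bounded $t$. The family $\exp(tZ-t^2/2)$ is uniformly integrable for bounded $t$, so the difference tends to zero in $L^1$.

Hence the output is within total variation $o(1)$ of a block from $M_\theta$. The same holds jointly for the first $N$ pieces of all tapes.

**The strategy.** Let $p$ be the smallest positive $p_e$, and let $N_0=\lceil3n/p\rceil$. Play $\bar\pi$ for $N_0$ rounds. This reveals at least three pieces of every active tape. It also reveals $\theta_e$ at active triples with $\sigma_e=0$.

Now simulate the algorithm in batches of $b$ episodes. Use the converted blocks at noisy active triples. The initial law and the laws at all other triples are known and can be sampled directly. After each batch, play one round whose occupancy is the average of that batch's $x_k$. If samples run out, play arbitrarily.

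After $j$ batches and their rounds, the complete pieces of tape $e$ supply at least $2b+\sum_{k\le jb}x_k(e)$ samples. By the end of the next batch, at most $c_{jb}(e)+b$ are needed. By (13), samples run out with probability $o(1)$.

Cut the strategy off after $N$ rounds. By (12), its regret is at most $g+2HLN_0/N+o(1)$. Letting $K\to\infty$ and then $N\to\infty$ gives $G_L\le g$. Since $L$ was arbitrary, $\mathcal C(M)\le g$. ∎

### B.6 Proofs of Corollaries 3–5 and Proposition 1

We first show that if $M_i\to M$ and $\rho_i\to0$, then
$$\limsup_i\mathcal C_{\rho_i}(M_i)\le\mathcal C(M).\tag{14}$$
Pass to a subsequence attaining the limit superior on which the maximizing menu $\mathcal B$ is constant. All its policies are optimal in $M$, so $\mathcal B\subseteq\mathcal B^\star$ at the states it can reach in $M$. The menu at other states does not affect $G$. Since $\sigma$ is continuous in the MDP, Lemmas 12 and 13 give (14).

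*Proof of Corollary 3.* Theorem 2 and (14) give the upper bound, and Theorem 8 gives the lower bound. ∎

*Proof of Corollary 4.* If $f$ is achievable, Theorem 8 gives $\sup_{\mathcal N(M,\varepsilon)}f\ge\mathcal C(M)$ for every $\varepsilon>0$. By continuity, $f(M)\ge\mathcal C(M)$.

Conversely, let $f\ge\mathcal C$. Suppose `GaussPlay` has regret above $(f(M_i)+\delta)\sqrt{K_i}$ on $M_i$, for some $\delta>0$ and $K_i\to\infty$. By compactness we may assume that $M_i$ converges. This contradicts Theorem 2 and (14). ∎

*Proof of Corollary 5.* The class $\mathcal U_v$ is compact, so (14) shows that the maximum is attained and, with Theorem 2, gives the upper bound. If $M\in\mathcal U_v$, then $M^\beta$ lies in the interior of $\mathcal U_v$. Theorem 8 and (10) give the lower bound. ∎

*Proof of Proposition 1.* (a) The analogue of (14) for $\Phi$ follows from compactness of the policy set. Theorems 6 and 8 therefore give $\mathcal C(M)\le\sqrt8\,\Phi_0(M)$, and (9) gives the second inequality.

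For a general environment, give allowed actions the rewards $1/2\pm c\sigma_e$ with equal probability, where $c>0$ is small. Give the other actions reward $1/4$. This MDP has $\mathcal B^\star=\mathcal B$ and residual standard deviations $c\sigma_e$ on the menu. The claim follows by scaling.

(b) Let $y=d^\pi-d^{\pi'}$, and let $D$ be the square root in the statement. Assume $D>0$, and set $\theta_e=\sigma_e^2y_e/(2Dp_e)$ where $p_e>0$, and zero elsewhere. Every policy satisfies $\mathrm{reg}_\theta+\mathrm{reg}_{-\theta}\ge\langle y,\theta\rangle=D/2$.

For any strategy, the KL divergence between its runs under $\theta$ and $-\theta$ is at most $\sum_{e:\sigma_e>0}2p_e\theta_e^2/\sigma_e^2=1/2$. Pinsker's inequality bounds the total variation by $1/2$. The two expected regrets thus sum to at least $D/4$, so one is at least $D/8$.

Conversely, suppose all optimal occupancies agree on the noisy triples. Those coordinates do not affect regret, and one round of $\bar\pi$ reveals all other reachable coordinates. Hence $G_L\le2HL/N$ for every $N$, and $\mathcal C(M)=0$.

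(c) States with a single optimal action do not affect regret, so we may replace their tapes by zero. Part (a) and Cauchy–Schwarz then give the upper bound.

For the lower bound, regret is a sum over states, and we use an independent prior at each state with a tie. Let $a_0$ be its least noisy optimal action. Put $m=\mu_h(s)$ and $v=\sum_{a\ne a_0}\sigma_{h,s,a}^2$, summing over optimal actions. We may assume $m,v>0$. Put $\delta=\frac12\sqrt{v/m}$.

In the baseline instance, $a_0$ has mean $0$ and the other actions have mean $-\delta$. With probability $1/2$, choose an action $a\ne a_0$ with probability $\sigma_{h,s,a}^2/v$ and raise its mean to $\delta$.

Condition on the parameters at all other states. The average KL divergence from the baseline to these alternatives is at most $2\delta^2m/v=1/2$, so the average total variation is at most $1/2$. Let $t\in[0,m]$ be the average occupancy of $a_0$ over the rounds. The regret at this state is $\delta(m-t)$ in the baseline and at least $\delta t$ in each alternative. Its prior expectation is therefore at least $\delta m/4=\sqrt{mv}/8$.

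Finally, $v$ is at least half of the sum of the variances of the optimal actions at this state. Summing over states gives $\mathcal C(M)\ge T/(8\sqrt2)\ge T/12$. ∎
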